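\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\hF}{\widehat{F}^{\rm rMI}}
\newcommand{\hphi}{\widehat{\varphi}^{\rm rMI}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of canonical complexity for\\[3pt]
randomized multi-index sequential Monte Carlo}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
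\end{center}

\begin{abstract}
We consider the randomized multi-index sequential Monte Carlo (SMC) ratio
estimator of Liang, Yang, Cotter and Law, which computes posterior expectations
when the likelihood is available only through discretizations. Their main
theorem states that $N$ particles give a mean squared error (MSE) of order
$N^{-1}$ for an expected cost of order $N$. This note gives a simpler,
self-contained proof, for the same estimator and under the same assumptions.
When each particle carries its multi-index as a label, the random sample sizes
cancel and the unnormalized estimator becomes one weighted average of $N$ terms.
Its variance is then bounded by an induction on the SMC stage, in which the
randomization is the base case and the step is the law of total variance.
\end{abstract}

\section{Introduction}

A basic task in Bayesian inverse problems \cite{stuart} is to integrate a
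quantity of interest $\varphi$ against a posterior $\pi$ on a space $\sX$. With
prior $\pi_0$ and likelihood $L$, this integral is
\begin{equation}\label{eq:target}
\pi(\varphi)=\frac{f(\varphi)}{Z},\qquad
f(\zeta):=\int_{\sX}\zeta(x)L(x)\,\pi_0(dx),\qquad Z:=f(1).
\end{equation}
Sequential Monte Carlo (SMC) samplers \cite{ddj,cp} estimate both $f(\varphi)$
and $Z$. If $L$ involves a continuum model, it must first be discretized, and
finer resolutions make each sample more expensive.

Multilevel Monte Carlo \cite{giles} and multi-index Monte Carlo \cite{hnt} lower
this expense by estimating differences between resolutions. Law, Walton, Yang
and Jasra \cite{lwyj} estimated the mixed differences of $f(\varphi)$ and $Z$ by
SMC, and proved that the resulting multi-index SMC (MISMC) ratio estimator has
the canonical complexity MSE$^{-1}$. Discretization bias can be removed by
drawing the resolution at random, an idea of McLeish \cite{mcleish} and Rhee and
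Glynn \cite{rg} that is developed further in \cite{vihola,cdhj}. Liang, Yang,
Cotter and Law \cite{lycl} combined the two techniques in the randomized MISMC
(rMISMC) ratio estimator, and showed that the complexity remains canonical
\cite[Theorem 3.4]{lycl}.

Their proof has two layers. The first concerns one sampler of fixed size. Its
unbiasedness is quoted from \cite{delmoral}, and its variance bound from
\cite[Theorem 4.1]{lwyj}, where it is derived through three lemmas, a martingale
representation and the Marcinkiewicz--Zygmund inequality. The second layer
concerns the sizes of the samplers, which are random and dependent. It expands
the error as an infinite double sum and treats the diagonal and off-diagonal
terms by means of multinomial moments.

The observation behind the present proof is that the layers need not be
separated. Taken together, the samplers form one system of exactly $N$ weighted
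particles, whose states are pairs of a multi-index and a point of $\sX$. Drawing
the multi-indices is part of initializing this system, and one elementary
induction controls the whole error. No result on SMC or on randomized estimators
is assumed.

The tools have clear precedents. For independent samples, the passage between
random sample sizes and an average of single-term estimators is noted in
\cite{giles} and \cite[Example 9]{vihola}. Weighted particle systems that
resample within blocks are instances of the $\alpha$SMC algorithm of Whiteley,
Lee and Heine \cite[equation (16)]{wlh}. The closest result to our
Proposition~\ref{prop:moments} is due to Webber
\cite[Theorems 2.1 and 2.3]{webber}, who proves unbiasedness and a variance bound
of the same form for general resampling matrices, in an analysis organized
around a martingale. His initial particles are independent, which in our
labelled system corresponds to the case $N_{\min}=1$ below. The one-step
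conditional mean identity is classical for a single sampler
\cite{delmoral,schweizer}, as is bounding particle errors by induction on time
\cite{cd,cp}. What this note adds is the identification of rMISMC with a single
such system, and the short complete proof that results.

Section~\ref{sec:problem} recalls a model problem. Section~\ref{sec:rmismc}
defines the estimator, rewrites it as one average and states the results.
Appendix~\ref{app:proofs} contains the proofs.

\section{Motivating problem}\label{sec:problem}

The following example from \cite{lwyj,lycl} illustrates the assumptions, and is
not used in the proofs. Let $\pi_0$ be uniform on $[-1,1]^d$, and let $u(x)$
solve
\[
-\nabla\cdot(a(x)\nabla u(x))=\mathsf f \ \text{ in }(0,1)^2,
\qquad u(x)=0\ \text{ on the boundary},
\]
where the smooth coefficient $a(x)$ is affine in $x$ and uniformly positive. The
data are finitely many bounded linear functionals of $u(x)$, observed in
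Gaussian noise. Finite elements with mesh widths of order $2^{-\alpha_1}$ and
$2^{-\alpha_2}$ give an approximate likelihood $L_\alpha$, which is bounded above
and away from zero uniformly in $\alpha$ and $x$ \cite[Proposition 2.2]{lwyj}.
The rates reported in \cite{lycl} for this equation are $\beta_i=4$ and
$\gamma_i=1$, in the notation of Assumption~\ref{ass:rate} below.

\section{Randomized multi-index sequential Monte Carlo}\label{sec:rmismc}

All functions are measurable, $\nu(g)$ denotes $\int g\,d\nu$, and $\varphi$ is
$\pi$-integrable. For $\alpha\in\bbZ_+^D=\{0,1,\dots\}^D$, let $L_\alpha>0$ and
$\varphi_\alpha$ approximate $L$ and $\varphi$. As in \cite{lycl}, the
approximations are taken to converge. We need this only in $\pi_0$-probability,
along $\alpha=(\ell,\dots,\ell)$ as $\ell\to\infty$.

Throughout, $\zeta$ stands for $\varphi$ or $1$, and $\zeta_\alpha$ for
$\varphi_\alpha$ or $1$ respectively. The mixed difference and the coupled
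likelihood are
\[
\Delta(L_\alpha\zeta_\alpha):=\sum_{e}(-1)^{e_1+\dots+e_D}L_{\alpha-e}\zeta_{\alpha-e},
\qquad
\bL_\alpha:=\max_{e}L_{\alpha-e},
\]
where $e$ ranges over the vectors in $\{0,1\}^D$ with $\alpha-e\in\bbZ_+^D$.
Telescoping in each coordinate gives
\begin{equation}\label{eq:telescope}
\sum_{\alpha\in\{0,\dots,\ell\}^D}\Delta(L_\alpha\zeta_\alpha)
=L_{(\ell,\dots,\ell)}\,\zeta_{(\ell,\dots,\ell)}.
\end{equation}

\subsection{SMC sampler for one increment}

The unnormalized target and the test function at index $\alpha$
are\footnote{In \cite{lycl} these are written on $\sX^{2^D}$, with a coupled prior
carried by the diagonal. The particles almost surely stay on the diagonal, which
we identify with $\sX$; compare \cite[Example 3.1]{lycl}.}
\[
F_\alpha(dx):=\bL_\alpha(x)\,\pi_0(dx),\qquad
\psi_{\zeta_\alpha}:=\frac{\Delta(L_\alpha\zeta_\alpha)}{\bL_\alpha}.
\]
The sampler starts from a probability measure $F_{\alpha,1}$ and reaches
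$F_{\alpha,J}=F_\alpha$ through a fixed number of steps
$F_{\alpha,j+1}(dx)=H_{\alpha,j}(x)F_{\alpha,j}(dx)$, where
\begin{equation}\label{eq:H}
0<H_{\alpha,j}\le h_j
\end{equation}
for constants $h_j$ that do not depend on $\alpha$. Put $K_j:=h_1\cdots h_{j-1}$,
with $K_1=1$. The tempering scheme in \cite{lycl} has $F_{\alpha,1}=\pi_0$ and
$H_{\alpha,j}=\bL_\alpha^{\tau_{j+1}-\tau_j}$, where $0=\tau_1<\dots<\tau_J=1$. For
this scheme \eqref{eq:H} follows from Assumption~\ref{ass:bound} below, with
$h_j=C^{\tau_{j+1}-\tau_j}$ and $K_J=C$.\footnote{For other intermediate targets,
boundedness of the weights is left implicit in \cite{lycl}. It is used in the
proof of the variance bound quoted there from \cite{lwyj}.}
In Algorithm~\ref{algo:smc}, $\cM_{\alpha,j}$ is any Markov kernel that leaves
$F_{\alpha,j}$ invariant.

\begin{algorithm}[ht]
\caption{SMC sampler at index $\alpha$ with $n$ particles}\label{algo:smc}
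\begin{algorithmic}[1]
\State Draw $x_1^1,\dots,x_1^n$ independently from $F_{\alpha,1}$, and set
$\bZ_{\alpha,1}=1$.
\For{$j=1,\dots,J-1$}
\State Set $\bZ_{\alpha,j+1}=\bZ_{\alpha,j}\,\frac1n\sum_{k=1}^nH_{\alpha,j}(x_j^k)$.
\For{$i=1,\dots,n$, independently,}
\State Pick $k$ with probability proportional to $H_{\alpha,j}(x_j^k)$.
\State Draw $x_{j+1}^i\sim\cM_{\alpha,j+1}(x_j^k,\cdot)$.
\EndFor
\EndFor
\State Return $F_\alpha^n(\psi):=\bZ_{\alpha,J}\,\frac1n\sum_{i=1}^n\psi(x_J^i)$.
\end{algorithmic}
\end{algorithm}

\subsection{Random sample sizes as particle labels}

Fix a batch size $N_{\min}\ge1$, a multiple $N$ of $N_{\min}$, a number
$0<Z_{\min}\le Z$, and a probability distribution $\bp=(p_\alpha)$ on $\bbZ_+^D$
with all $p_\alpha>0$. Draw $N/N_{\min}$ indices independently from $\bp$, and
repeat each one $N_{\min}$ times to form a list of labels $a^1,\dots,a^N$. Let
$I_\alpha:=\{i:a^i=\alpha\}$ and $N_\alpha:=|I_\alpha|$. Given the labels, run
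Algorithm~\ref{algo:smc} with $n=N_\alpha$, independently for each $\alpha$ that
occurs. The estimators of \cite{lycl} are
\begin{equation}\label{eq:estimator}
\hF(\zeta):=\sum_{\alpha:\,N_\alpha>0}\frac{N_\alpha}{Np_\alpha}
F_\alpha^{N_\alpha}(\psi_{\zeta_\alpha}),
\qquad
\hphi:=\frac{\hF(\varphi)}{\max\{\hF(1),Z_{\min}\}}.
\end{equation}

Now number the particles of sampler $\alpha$ by the elements of $I_\alpha$. At
stage $j$, particle $i\in\{1,\dots,N\}$ has state $\xi_j^i:=(a^i,x_j^i)$ and
weight $W_j^i:=\bZ_{a^i,j}\in(0,K_j]$. For a function $g$ on
$\bbZ_+^D\times\sX$, set
\[
S_j(g):=\frac1N\sum_{i=1}^NW_j^i\,g(\xi_j^i),\qquad
\mu_j(g):=\sum_{\alpha}p_\alpha\int_\sX g(\alpha,x)\,F_{\alpha,j}(dx).
\]
Each $\mu_j$ is a finite measure, of mass at most $K_j$. The factor $N_\alpha$ in
\eqref{eq:estimator} cancels the factor $1/N_\alpha$ in $F_\alpha^{N_\alpha}$, so
\begin{equation}\label{eq:pooled}
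\hF(\zeta)=S_J(g_\zeta),\qquad\text{where}\quad
g_\zeta(\alpha,x):=\frac{\psi_{\zeta_\alpha}(x)}{p_\alpha}.
\end{equation}
This is only a change of notation; the algorithm is unaltered.

\subsection{Theoretical results}

We work under the following two assumptions, with a common constant $C>0$.

\begin{ass}\label{ass:bound}
$C^{-1}\le L_\alpha(x)\le C$ for all $\alpha\in\bbZ_+^D$ and $x\in\sX$.
\end{ass}

\begin{ass}\label{ass:rate}
There are $\beta,\gamma\in(0,\infty)^D$ such that, for all $\alpha\in\bbZ_+^D$ and
$\zeta\in\{\varphi,1\}$,
\begin{itemize}
\item[(V)] $\pi_0\big((\Delta(L_\alpha\zeta_\alpha))^2\big)\le C\,2^{-\beta\cdot\alpha}$;
\item[(C)] computing $F_\alpha^n(\psi_{\zeta_\alpha})$ costs at most
$C\,2^{\gamma\cdot\alpha}$ per particle.
\end{itemize}
\end{ass}

In \cite{lycl}, $\sX$ is a Banach space, $\varphi$ is bounded and Lipschitz, and
(V) and (C) are imposed for every bounded Lipschitz $\zeta$. That setting is
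therefore included here.

The first result describes the labelled system. It holds for every $\bp$.

\begin{prop}\label{prop:moments}
Assume \eqref{eq:H}. If $1\le j\le J$ and $\mu_j(g^2)<\infty$, then
\[
\bbE[S_j(g)]=\mu_j(g),\qquad
\Var S_j(g)\le\frac{(N_{\min}+j-1)K_j}{N}\,\mu_j(g^2).
\]
\end{prop}

\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

Taking $j=J$ and $g=g_\zeta$ leads to the main theorem of \cite{lycl}.

\begin{theorem}[{\cite[Theorem 3.4]{lycl}}]\label{thm:main}
Suppose that Assumptions~\ref{ass:bound} and~\ref{ass:rate} hold and that
$\beta_i>\gamma_i$ for every $i$. Take
$p_\alpha\propto2^{-(\beta+\gamma)\cdot\alpha/2}$. Then $\hF(\varphi)$ and
$\hF(1)$ are unbiased for $f(\varphi)$ and $Z$, and there is a constant $C'$, not
depending on $N$, with
\[
\bbE\big[(\hphi-\pi(\varphi))^2\big]\le\frac{C'}{N},\qquad
\bbE\big[{\rm COST}(\hphi)\big]\le C'N.
\]
\end{theorem}

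\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The choice of $\bp$ and the reduction of the ratio to its numerator and
denominator follow \cite{lycl}. The difference lies in
Proposition~\ref{prop:moments}, which does the work of four results used there
(Propositions 3.1--3.3 and Theorem 3.1 of \cite{lycl}), including the two quoted
from other sources. Table~\ref{table:compare} shows what replaces each step. The
factor $N_{\min}+J-1$ also has a direct meaning: the initialization, which
includes the draw of the indices, contributes $N_{\min}$, and each later stage
contributes $1$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Source of error & Treatment in \cite{lycl} and \cite{lwyj} & Treatment here\\
\hline
Resampling & Martingale, multi-step operators, & Law of total variance\\
and mutation & Marcinkiewicz--Zygmund inequality & for one step\\
\hline
Random & Multinomial covariances, diagonal & Base case of the\\
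sample sizes & and off-diagonal series & same induction\\
\hline
\end{tabular}
\caption{How the two proofs bound the variance of $\hF(\zeta)$.}
\label{table:compare}
\end{table}

\appendix

\section{Proofs}\label{app:proofs}

Each statement is repeated before its proof.

\subsection{Proof of Proposition \ref{prop:moments}}\label{app:moments}

\textbf{Proposition \ref{prop:moments}.}
{\em Assume \eqref{eq:H}. If $1\le j\le J$ and $\mu_j(g^2)<\infty$, then
$\bbE[S_j(g)]=\mu_j(g)$ and $\Var S_j(g)\le(N_{\min}+j-1)K_j\,\mu_j(g^2)/N$.}

\begin{proof}
Let $\cF_j$ be generated by the states $\xi_t^i$ with $t\le j$ and $i\le N$, and put
\[
Q_jg(\alpha,x):=H_{\alpha,j}(x)\int_\sX g(\alpha,y)\,\cM_{\alpha,j+1}(x,dy).
\]
Given $\cF_j$, the labels and the weights $W_{j+1}^i$ are known, and the states
$\xi_{j+1}^1,\dots,\xi_{j+1}^N$ are independent.

\emph{Mean.} First let $g\ge0$ be arbitrary. The sum
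$\sum_{k\in I_\alpha}H_{\alpha,j}(x_j^k)$ appears as a factor in the new weight
and as the denominator of the resampling probabilities. It cancels, leaving
\[
\bbE\big[W_{j+1}^i\,g(\xi_{j+1}^i)\,\big|\,\cF_j\big]
=\frac1{N_\alpha}\sum_{k\in I_\alpha}W_j^k\,Q_jg(\xi_j^k)
\qquad\text{for } i\in I_\alpha .
\]
Summing over $i$ gives the first identity below. The second holds because
$\cM_{\alpha,j+1}$ preserves $H_{\alpha,j}F_{\alpha,j}=F_{\alpha,j+1}$:
\begin{equation}\label{eq:step}
\bbE[S_{j+1}(g)\mid\cF_j]=S_j(Q_jg),\qquad \mu_{j+1}(g)=\mu_j(Q_jg).
\end{equation}
Each $\xi_1^i$ has law $\mu_1$ and weight $1$, so $\bbE[S_j(g)]=\mu_j(g)$ holds
for $j=1$, and by \eqref{eq:step} for all $j$. These identities extend to
integrable $g$ by taking positive and negative parts.\footnote{If
$\mu_{j+1}(|g|)<\infty$, then $\bbE[S_j(Q_j|g|)]=\mu_j(Q_j|g|)<\infty$. So the
set where $Q_j|g|=\infty$ is $\mu_j$-null and almost surely contains no
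$\xi_j^i$. We put $Q_jg=0$ there.}

\emph{Variance.} We use induction on $j$. The variable $S_1(g)$ is the average of
$N/N_{\min}$ independent batch means, one for each drawn index. By Jensen's
inequality each has second moment at most $\mu_1(g^2)$, which proves the case
$j=1$.

Suppose that the bound holds at stage $j$, and let $\mu_{j+1}(g^2)<\infty$. Since
$W_{j+1}^i\le K_{j+1}$, the formula for the mean, applied to $g^2$, gives
\begin{equation}\label{eq:new}
\frac1{N^2}\sum_{i=1}^N\bbE\Big[\big(W_{j+1}^i\,g(\xi_{j+1}^i)\big)^2\Big]
\le\frac{K_{j+1}}{N}\,\bbE[S_{j+1}(g^2)]
=\frac{K_{j+1}}{N}\,\mu_{j+1}(g^2).
\end{equation}
Thus $S_{j+1}(g)$ is square integrable, and by conditional independence
\eqref{eq:new} bounds $\bbE[\Var(S_{j+1}(g)\mid\cF_j)]$. Jensen's inequality gives
$(Q_jg)^2\le h_jQ_j(g^2)$, and hence $\mu_j((Q_jg)^2)\le h_j\,\mu_{j+1}(g^2)$ by
\eqref{eq:step}. The law of total variance and the induction hypothesis for
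$Q_jg$ now yield
\begin{align*}
\Var S_{j+1}(g)
&=\Var S_j(Q_jg)+\bbE\big[\Var(S_{j+1}(g)\mid\cF_j)\big]\\
&\le\frac{(N_{\min}+j-1)K_jh_j+K_{j+1}}{N}\,\mu_{j+1}(g^2)
=\frac{(N_{\min}+j)K_{j+1}}{N}\,\mu_{j+1}(g^2).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\textbf{Theorem \ref{thm:main}.}
{\em Suppose that Assumptions~\ref{ass:bound} and~\ref{ass:rate} hold, that
$\beta_i>\gamma_i$ for every $i$, and that
$p_\alpha\propto2^{-(\beta+\gamma)\cdot\alpha/2}$. Then $\hF(\varphi)$ and
$\hF(1)$ are unbiased, and $\hphi$ has MSE at most $C'/N$ and expected cost at
most $C'N$, with $C'$ not depending on $N$.}

\begin{proof}
The sums $P:=\sum_\alpha2^{-(\beta+\gamma)\cdot\alpha/2}$ and
$R:=\sum_\alpha2^{-(\beta-\gamma)\cdot\alpha/2}$ are products of convergent
geometric series, and $p_\alpha=P^{-1}2^{-(\beta+\gamma)\cdot\alpha/2}$. Each of
the $N$ labels has law $\bp$, so by (C) the expected cost of $\hF(\zeta)$ is at
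most $CN\sum_\alpha p_\alpha2^{\gamma\cdot\alpha}=CNR/P$. This proves the cost
bound.

By (V) and $\bL_\alpha\ge C^{-1}$,
\[
\mu_J(g_\zeta^2)
=\sum_\alpha\frac1{p_\alpha}\,
\pi_0\bigg(\frac{(\Delta(L_\alpha\zeta_\alpha))^2}{\bL_\alpha}\bigg)
\le C^2\sum_\alpha\frac{2^{-\beta\cdot\alpha}}{p_\alpha}=C^2PR.
\]
As $\mu_J$ is finite, it follows that
$\pi_0\big(\sum_\alpha|\Delta(L_\alpha\zeta_\alpha)|\big)=\mu_J(|g_\zeta|)<\infty$.
Dominated convergence in \eqref{eq:telescope} therefore gives
$\mu_J(g_\zeta)=\sum_\alpha\pi_0(\Delta(L_\alpha\zeta_\alpha))=\pi_0(L\zeta)=f(\zeta)$.
By \eqref{eq:pooled} and Proposition~\ref{prop:moments}, $\hF(\zeta)$ is unbiased
and
\begin{equation}\label{eq:mse}
\bbE\big[(\hF(\zeta)-f(\zeta))^2\big]\le\frac{\sigma^2}{N},\qquad
\sigma^2:=(N_{\min}+J-1)K_JC^2PR.
\end{equation}

Finally, let $\widehat Z:=\max\{\hF(1),Z_{\min}\}$. Since $Z\ge Z_{\min}$, we have
$|\widehat Z-Z|\le|\hF(1)-Z|$. Using $f(\varphi)=\pi(\varphi)Z$,
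\begin{align*}
|\hphi-\pi(\varphi)|
&=\frac{\big|\hF(\varphi)-f(\varphi)-\pi(\varphi)(\widehat Z-Z)\big|}{\widehat Z}\\
&\le\frac{|\hF(\varphi)-f(\varphi)|+|\pi(\varphi)|\,|\hF(1)-Z|}{Z_{\min}}.
\end{align*}
By \eqref{eq:mse} and the triangle inequality in $L^2$, the MSE is at most
$(1+|\pi(\varphi)|)^2\sigma^2/(Z_{\min}^2N)$.
\end{proof}

\end{document}
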